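# Asymptotically Time- and I/O-Optimal Bank Conflict Free Comparison Sorting On GPUs for Inputs That Fill Shared Memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider sorting $N$ keys on a GPU with $P$ warps, each with $w$ threads and $M$ cells of shared memory. All four parameters are powers of two, $M\ge 2w$ and $N\ge PM$. We present a deterministic comparison-based algorithm that causes no bank conflicts, takes $O(\frac{N}{Pw}\log N)$ time and makes $O(\log_{M/w}\frac Nw)$ parallel scans of global memory. Both bounds are optimal among deterministic comparison-based algorithms, even if bank conflicts cost nothing. Earlier bank conflict free algorithms with an optimal number of scans lose a factor of $\log w$ in time. Our algorithm is also data-oblivious and in place. It uses expanders and its constants are very large, so we also obtain the two bounds without expanders when $M\ge w^2$ and the input is sufficiently large.

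## 1 Introduction

A GPU sorting algorithm has to keep its threads busy, move little data to and from global memory, and spread its accesses over the banks of shared memory. This paper shows that, asymptotically, none of these goals has to be traded for another.

### 1.1 Brief introduction to GPU organization

Threads run in *warps*: groups of $w$ threads that execute one instruction stream in lock-step. Three kinds of memory matter here.

- *Global memory* holds the input and is visible to all warps. A warp transfers $w$ consecutive cells in one *coalesced* access.
- *Shared memory* is small and is divided into $w$ banks. A *bank conflict* occurs when two threads of a warp use the same bank in the same step.
- *Registers* belong to a single thread, and each thread has only a few.

### 1.2 Effects of avoiding bank conflicts on runtime

The usual conflict free way to merge is to treat $w$ keys as a unit and to combine two units with a merging network. This takes $\Theta(\log w)$ steps, whereas an optimal mergesort can afford only $O(1)$.

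Larger units amortize this cost, but they consume the shared memory that a multiway merge needs for its fan-in. If $M/w=w^{o(1)}$ and $N\ge w^2$, even an optimal shared memory sort, applied to each memory load of each scan, exceeds the optimal total time.

### 1.3 Past work on sorting on GPUs

Sitchinava and Weichert [18] designed BCFMergesort, a bank conflict free algorithm for $M=w^2$. They proved that it takes $O(\frac N{Pw}(1+\log^2 w\log\frac Nw))$ time and $O(1+\log\frac NM)$ scans. Afshani and Sitchinava [1] achieved optimal time for inputs that fit in the shared memory of one warp. Berney and Sitchinava [4] removed bank conflicts from pairwise mergesort, which still needs a scan for each doubling of the run length.

Koike, Sadakane and Vu [13] and Casanova et al. [5] (see also [11]) achieved the optimal number of scans, at the price of a factor $\log w$ in time. The analysis in [5] also assumes $N=\Omega(PM\log N)$. Results for parallel external memory, such as the recent one of Sajith, Panda and Senko [16], do not account for banks or lock-step execution.

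### 1.4 Our Contributions

We present *BCFFieldSort*, which is optimal in both measures whenever $M\ge2w$ and $N\ge PM$ (Theorems 1 and 3). We know of no earlier bank conflict free algorithm with both guarantees. The model is specified in Section 2.

| Algorithm | Time, in units of $N/(Pw)$ | Parallel scans |
|---|---|---|
| [18], for $M=w^2$ | $O(\log^2 w\log N)$ | $O(1+\log\frac NM)$ |
| [13], [5] | $O(\log w\log N)$ | $O(\log_{M/w}\frac Nw)$ |
| Theorem 1 | $O(\log N)$ | $O(\log_{M/w}\frac Nw)$ |

For $M=w^2$ this improves the time bound of [18] by a factor of $\log^2w$, and its scan bound by a factor of up to $\log w$.

The idea is to avoid merging across threads. We reduce sorting to a constant number of steps of two kinds. In the first kind, keys are sorted within blocks of global memory. In the second, all threads of a warp run the same network of large sorters on different keys. Their global accesses then coalesce, and each thread needs only its own bank.

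The network has the very large constants typical of AKS-type constructions, so Theorem 1 is an asymptotic result. Theorem 2 avoids the network when $M\ge w^2$ and $N$ is large. We report no experiments.

## 2 Algorithmic Framework

Let $m=M/w$ and $n=N/w$. Throughout, $N,M,P,w$ are powers of two with $N\ge8$, $m\ge2$ and $n\ge Pm$. Other values of $N$, $M$ and $P$ are handled by padding the input and rounding $M$ and $P$ down. Logarithms without a base are binary.

Each of the $P$ warps has its own shared memory, in which cell $x$ belongs to bank $x\bmod w$. Each thread has $O(1)$ registers. A cell or register holds a key or an $O(\log N)$-bit integer. Keys can only be moved, copied and compared. Global memory is divided into *blocks* of $w$ consecutive cells.

In one step the threads of a warp execute one of the following instructions. In the first three, some threads may be masked.

- An integer operation: arithmetic (including division), a comparison, a shift, a bitwise operation or $\lfloor\log\rfloor$.
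- A comparison or compare-exchange of two keys in registers.
- An access to shared memory. An algorithm is *bank conflict free* if the active threads always use distinct banks.
- An *I/O*, which reads or writes a whole block, with thread $i$ handling its $i$th cell.

Warps synchronize at barriers. Between two barriers, a block written by one warp is not accessed by any other. The *time* of an algorithm is the largest number of steps made by a warp between consecutive barriers, summed over these periods. I/Os are counted in the same way, and a *parallel scan* stands for $O(n/P)$ I/Os.

An algorithm is *data-oblivious* if its instructions and addresses do not depend on the keys. It is *in place* if it uses no global memory besides the input array. The procedures in Lemmas 1 and 3 are deterministic, bank conflict free, data-oblivious and in place.

### 2.1 Rearranging Data Without Bank Conflicts

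We apply the matrix view of shared memory used in [18] to the whole input. The input is a matrix with $w$ rows and $n$ columns, and each column is a block. The low $\log w$ bits of an address form its *row index*, and the other $\log n$ bits form its *column index*.

A *field* is a range of consecutive bit positions of an address. To *exchange* two disjoint fields of equal length is to move every key to the address in which the values of these fields are swapped. Splitting such a permutation into row and column permutations is a standard technique (see, e.g., [6]).

**Lemma 1.** *A field of the row index and an equally long field of the column index can be exchanged in $O(\frac nP\log_m n)$ time and I/Os, with $O(\log_m n)$ barriers. For a matrix with $c$ columns held in the shared memory of one warp, $O(c)$ time suffices.*

*Proof.* Let $\alpha$ and $\beta$ be the values of the row field and the column field. We apply the three permutations
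$$\alpha\gets\alpha\oplus\beta,\qquad \beta\gets\beta\oplus\alpha,\qquad \alpha\gets\alpha\oplus\beta .$$

The first and the third permute each column separately. A warp reads a column, writes its keys to their new banks, which are distinct, and writes the column back. This takes $O(1)$ steps per column.

The second permutes each row separately. Cut the column field into $O(\log_m n)$ digits of at most $\log m$ bits, and treat one digit per scan. A warp loads the at most $m$ columns whose indices agree outside the digit. It then writes them back, with each thread taking the required keys from its own bank. There are at least $n/m\ge P$ such sets of columns, so the work divides evenly among the warps.

Within shared memory, the second permutation consists of disjoint swaps inside each bank and takes $O(c)$ steps. ∎

### 2.2 Sorting Networks With Computable Wires

A *$k$-sorter* acts on at most $k$ wires and puts their keys in the order of the wire numbers. A *layer* is a set of disjoint sorters.

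Networks of $k$-sorters with $K$ wires and $O(1+\log_kK)$ layers are known. Chvátal [7] describes them, following a proposal of Ajtai, Komlós and Szemerédi. We need more than the depth bound, because a thread must find its wires quickly and without a stored description of the network.

**Lemma 2.** *There is a constant power of two $k_0$ such that, for all powers of two $k\ge k_0$ and $K\ge2$, there is a sorting network on wires $0,\dots,K-1$ with $O(1+\log_kK)$ layers of $k$-sorters and the following properties.*

1. *Each layer is described by $32K$ slots, partitioned into segments. The length of a segment is a power of two not exceeding $k$, and the segment starts at a multiple of its length.*
2. *Each slot is empty or names a wire, and no wire is named twice in a layer. The wires named in a segment are increasing and form one sorter.*
3. *Given $k$, $K$, a layer and a slot, one thread can compute the content and the segment of the slot in $O(\log k)$ steps, using $O(1)$ registers of $O(\log(kK))$ bits.*

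*Proof.* See Appendix A. ∎

A $k_0$-sorter can be executed with $O(1)$ compare-exchanges. Hence one thread can sort $c$ keys obliviously in $O(c\log c)$ steps. If $c$ is not a power of two, it treats the surplus wires at the end as holding $\infty$ and skips them.

## 3 BCFFieldSort: Optimal bank conflict free sorting

A field $I$ of $f$ bits partitions the array into *groups* of $2^f$ cells whose addresses agree outside $I$. To *sort on $I$* is to sort every group with respect to the order of its addresses. Each group is sorted in ascending or descending order, according to the parity of $O(1)$ specified address bits outside $I$.

Our task is to sort on the field of all $\log N$ bits. We first treat short fields and then reduce long fields to short ones.

### 3.1 Base case (short fields)

**Lemma 3.** *Sorting on a field $I$ of $f\le\max\{\log w,\log n\}$ bits takes $O(\frac nP\log N)$ time, $O(\frac nP\log_m n)$ I/Os and $O(\log_m n)$ barriers.*

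*Proof.* Let $K=2^f$. We use one exchange to move $I$ entirely into the row index or entirely into the column index, and we undo the exchange at the end. Lemma 1 covers this cost. The direction of a group and the new address of its $t$th cell can be computed with $O(1)$ bit operations.

*Case $f\le\log w$.* Exchange the part of $I$ in the column index with the lowest bits of the row index. These bits lie outside $I$, because $f\le\log w$. Every group now lies in a single column.

Each warp processes $n/P$ columns. It loads a column into shared memory and runs the network of Lemma 2, with $k=k_0$, on all $w/K$ groups simultaneously. A layer has $32w$ slots in total. Each thread receives 32 of them and executes the sorters whose segments start there. With masking, this is a fixed sequence of $O(1)$ instructions.

Each cell of the column has its own bank and belongs to at most one sorter of the layer, so no bank conflict occurs. A column takes $O(\log w)$ steps and two I/Os.

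*Case $f\le\log n$.* Exchange the part of $I$ in the row index with the highest bits of the column index. These bits lie outside $I$, because $f\le\log n$. The columns now form $n/K$ sets of $K$ columns. Each set holds one group in every row, and the $t$th cells of these $w$ groups lie in the same column.

On each set we run the network of Lemma 2 with $k=\max\{m,k_0\}$, treating a whole column as a wire. A layer has $32n$ slots in total. Cut them into ranges of $\max\{k,32n/P\}=O(n/P)$ slots and give each range to a different warp. By property 1, no segment is cut.

Suppose that $m\ge k_0$. To execute a sorter on $c\le m$ wires, the warp loads the $c$ columns into shared memory. Thread $i$ sorts the $c$ keys in bank $i$, in the direction of its group, in $O(c\log c)$ steps. The warp then writes the columns back. If $m<k_0$, the warp instead executes the sorter as $O(1)$ compare-exchanges between pairs of columns, in registers. In both cases no thread uses another thread's bank.

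Including the computation of the wires, a layer takes $O(n/P)$ I/Os and $O(\frac nP\log m)$ time, and it ends with a barrier. There are $O(1+\log_kK)=O(\log_m n)$ layers, so the time is $O(\frac nP\log n)$. ∎

### 3.2 Bank conflict free sorting on long fields

The next lemma is a variant of Leighton's Columnsort [14]. As in [1], parts are sorted in alternating directions. This replaces the shift in Columnsort and makes every step a sort on a field.

**Lemma 4.** *Sorting on a field of $f\ge3$ bits reduces to five sorts on subfields of at most $\lceil 2f/3\rceil$ bits.*

*Proof.* Let $R=2^{\lfloor f/3\rfloor}$ and $C=2^f/R\ge R^2$. Number the cells of a group from $0$ to $RC-1$ and cut them into $R$ *parts* of $C$ consecutive cells. For an ascending group we perform the steps below. For a descending group we reverse all directions.

1. Sort each part.
2. Sort each residue class modulo $R$.
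3. Sort the even parts in ascending order and the odd parts in descending order.
4. Sort each residue class modulo $C$.
5. Sort each part.

Each step is a sort on a subfield of at most $\log C=\lceil2f/3\rceil$ bits. By the 0-1 principle [12], it suffices to consider keys in $\{0,1\}$.

After step 1, the numbers of zeros that a part contributes to two classes modulo $R$ differ by at most one. The totals of two classes therefore differ by at most $R$. So after step 2 the group consists of zeros, then a stretch of at most $R^2\le C$ cells, then ones. This stretch lies within two adjacent parts.

After step 3, the zeros form a prefix of one of these two parts and a suffix of the other. Hence either every class modulo $C$ receives at least one zero from the two parts, or every class receives at most one. After step 4 at most one part contains both values, with only zeros before it and only ones after it. Step 5 sorts this part. ∎

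BCFFieldSort applies Lemma 4 recursively until Lemma 3 applies.

**Theorem 1.** *Let $N,M,P,w$ be powers of two with $M\ge2w$ and $N\ge PM$. BCFFieldSort sorts $N$ keys without bank conflicts in*
$$O\!\left(\frac N{Pw}\log N\right)\text{ time}\qquad\text{and}\qquad O\!\left(\frac N{Pw}\log_{M/w}\frac Nw\right)\text{ I/Os},$$
*using $O(\log_{M/w}\frac Nw)$ barriers. It is deterministic, data-oblivious and in place, and it needs no precomputed tables.*

*Proof.* Let $L=\max\{\log w,\log n\}$. Then $\log N\le2L$, and $L\ge2$ because $N\ge8$. One application of Lemma 4 gives fields of at most $\lceil4L/3\rceil\le3L/2$ bits. A second gives fields of at most $L$ bits. The algorithm therefore consists of at most 25 calls to Lemma 3. ∎

### 3.3 Optimizations

*More warps.* If $N/M<P\le N/(2w)$, we apply Theorem 1 using only $N/P$ cells of each shared memory. The time remains $O(\frac N{Pw}\log N)$. We do not claim that the number of I/Os is optimal in this range.

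*Avoiding expanders.* When $M\ge w^2$, as in [18], classical tools can replace Lemma 2. The resulting algorithm is not data-oblivious and uses $O(N)$ additional global memory.

**Theorem 2.** *Let $N,M,P,w$ be powers of two and let $R=\max\{P,w\}$. If $w\ge8$, $M\ge w^2$ and $N\ge R\cdot\max\{M,2R^2\}$, then a deterministic bank conflict free algorithm that uses no expanders achieves the time and I/O bounds of Theorem 1.*

For the values $w=32$, $M=1024$ and $P=128$ used in [18], the condition is $N\ge2^{22}$.

*Proof.* Let $C=N/R$. When $R$ divides $C$ and $C\ge2R^2$, Columnsort [14] sorts the array in four rounds, each of which sorts at most $R$ disjoint ranges of $C$ consecutive keys. The ranges start at multiples of $C/2$. The only other work is one transposition of a $C\times R$ matrix and its inverse.

Both dimensions are multiples of $w$, so we transpose by $w\times w$ tiles. By the shared memory version of Lemma 1, this takes $O(n/P)$ time and I/Os. Each warp sorts at most $R/P$ ranges per round. It remains to show that one warp can sort a range in $O(\frac Cw\log n)$ time and $O(\frac Cw\log_m n)$ I/Os.

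First, a warp can sort $M/2$ keys in shared memory in $O(m\log m)$ steps. Since $m\ge w\ge8$, a constant number of levels of Lemma 4 reduces this task to sorts on fields of at most $\log(m/2)$ bits. We move each such field into the column index. Each thread then heapsorts the groups in its own bank, with all loops padded to their maximum length.

We use this routine to form runs of $M/2$ keys, and then merge $\kappa=m/4$ runs at a time. As in the forecasting technique [12], a heap determines the order of reading: the next block is the unread block with the smallest first key, taken from the front of its run. Blocks are read into a buffer of $2\kappa$ blocks. Whenever the buffer is full, we sort it and output its smaller half. At the end we output the rest.

To see that this is correct, let $y$ be the smallest unread key. Every block already read has first key at most $y$. So a key in the buffer that exceeds $y$ comes from the most recently read block of its run. There are at most $\kappa w$ such keys, and hence no key that we output exceeds $y$.

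One thread maintains the heap in the unused half of shared memory and broadcasts block addresses by doubling. This takes $O(1)$ I/Os and $O(\log m+\log w)=O(\log m)$ steps per block. Each of the $O(\log_m n)$ passes thus takes $O(C/w)$ I/Os and $O(\frac Cw\log m)$ time. ∎

## 4 Lower bounds

The matching lower bounds follow from standard arguments. The I/O bound is that of Aggarwal and Vitter [2], and a GPU version appears in [13]. We include the proof for our model.

**Theorem 3.** *Let $M\ge2w$ and $N\ge PM$. In the model of Section 2, even if bank conflicts cost nothing, every deterministic sorting algorithm needs $\Omega(\frac nP\log N)$ time and $\Omega(\frac nP\log_m n)$ I/Os in the worst case.*

*Proof.* In time $T$ at most $PwT$ comparisons are made, so $PwT\ge\log N!$.

For the I/O bound, consider distinct keys and serialize the execution. At the start, reveal the order within every input block. This has $(w!)^n$ possible outcomes. At every read, reveal how the arriving keys interleave with the keys held by the reading warp. By induction, the order within every block and within every warp is always known, so the revealed information determines the execution.

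A warp holds $O(M)$ keys, so a read has at most $\binom{O(M)}{w}=2^{O(w\log m)}$ outcomes. An algorithm with $Q$ I/Os makes at most $PQ$ reads and must distinguish all $N!$ orders. Therefore
$$2^{O(PQw\log m)}\ \ge\ \frac{N!}{(w!)^n}\ \ge\ (n!)^w\ \ge\ n^{nw/2}.$$
The middle inequality counts only those interleavings of the $n$ blocks that consist of $w$ successive batches, each containing one key from every block. The bound on $Q$ follows. ∎

## 5 Conclusion

For $M\ge2w$ and $N\ge PM$, deterministic comparison-based sorting can be optimal in both time and I/Os while being bank conflict free, data-oblivious and in place. Two cells per bank suffice. It remains open whether the same bounds can be reached with moderate constants when $M/w$ is much smaller than $w$.

## A Proof for Lemma 2

The plan is that of the AKS network and its simplifications [3, 15, 17]: sort approximately at shrinking scales, and return stray keys along sparse sets of wires. In place of a tree of bags we use overlapping intervals and periodic sets of wires, so that wires can be located by arithmetic.

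Let $k_0=16^{560}$, let $q$ be the largest power of two with $q^{560}\le k$, and let $\varepsilon=q^{-19}$. Then $q\ge16$ and $\log q=\Theta(\log k)$. By the 0-1 principle we consider only keys in $\{0,1\}$. We often use the fact that a sorter never increases the number of ones in a prefix of the wires.

### A.1 Approximate sorting

We use the following result [8, 10], as stated in [9, Theorem 8.2]. For every $h$, take the 8-regular graph on $\mathbb Z_h^2$ defined by the permutations that send $(x,y)$ to
$$(x\pm2y,\ y),\quad (x\pm(2y+1),\ y),\quad (x,\ y\pm2x),\quad (x,\ y\pm(2x+1)).$$
Its normalized adjacency operator has norm at most $5\sqrt2/8$ on vectors with sum zero.

The pattern of sorting, scrambling and sorting again in the next lemma follows [7].

**Lemma 5.** *Let $s$ be a power of two and let $S$ be a set of at most $s$ wires. There are four layers of $k$-sorters on $S$ with the following property. If $S$ holds $Z$ ones, then at most $\varepsilon Z$ ones end outside the last $Z+\varepsilon s$ wires of $S$. The mirror statement holds for zeros and the first wires.*

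*Proof.* If $s\le k$, one sorter suffices. Otherwise let $v\in\{s/k,\,2s/k\}$ be a power of four, and identify $\{0,\dots,v-1\}$ with $\mathbb Z_{\sqrt v}^2$. Let
$$\gamma=\varepsilon/4,\qquad d=9\log(1/\gamma),\qquad \Delta=8^d=\gamma^{-27}.$$
Since $\gamma^{-28}\le q^{560}\le k$, we have $\Delta\le\gamma k$.

Let $\pi_0,\dots,\pi_{\Delta-1}$ be the compositions of $d$ of the eight permutations, indexed in base 8. Define $(Az)(u)=\frac1\Delta\sum_t z(\pi_t(u))$. On vectors with sum zero, the squared norm of $A$ is at most $(25/32)^d\le2^{-d/3}=\gamma^3$.

Pad $S$ on the left to $kv$ wires with imaginary zeros. No sorter moves these zeros, so their wires can be omitted afterwards. Number the wires $tv+u$, where $0\le t<k$ and $0\le u<v$. For each $u$:

- the first layer sorts $\{tv+u:0\le t<k\}$;
- the second layer sorts $\{tv+\pi_{t\bmod\Delta}(u):0\le t<k\}$.

Let $z(u)$ be the number of ones in sorter $u$ of the first layer. They end at consecutive values of $t$, so each residue of $t$ modulo $\Delta$ gets at most $z(u)/\Delta+1$ of them. Hence sorter $u$ of the second layer receives at most $(Az)(u)+\Delta$ ones.

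Call $u$ *heavy* if $(Az)(u)>Z/v+\gamma k$. If there are $H$ heavy indices, then
$$H(\gamma k)^2\le\gamma^3\|z\|_2^2\le\gamma^3kZ .$$
So the heavy sorters hold at most $Hk\le\gamma Z$ ones. Every other sorter puts its ones at the last $Z/v+2\gamma k$ values of $t$. These positions lie among the last $Z+2\gamma kv\le Z+\varepsilon s$ wires.

The third and fourth layers are the mirror image of the first two, and they give the statement for zeros. They preserve the statement for ones, since no prefix gains a one. ∎

### A.2 The network

Let $\ell_j=q^j$, and let $b_0$ be the smallest integer with $\ell_{b_0}\ge q^3K$. The network has *stages* $r=8b_0+7,\ 8b_0+6,\ \dots,\ 0$. In stage $r$ let
$$b=\lfloor r/8\rfloor,\qquad \rho_j=\min\{q^j,\ q^{r-7j}\}.$$
Then
$$\rho_b=\ell_b,\qquad q^{-7}\rho_b\le\rho_{b+1}\le\rho_b,\qquad \rho_{j+1}=q^{-7}\rho_j\ \text{ for } j>b. \tag{1}$$

If $\rho_j\ge1$, let $W_j$ be the set of integers that lie in $[y-\rho_j,\,y+\rho_j)$ for some multiple $y$ of $\ell_j$. Otherwise let $W_j=\emptyset$. Thus $\mathbb Z=W_b\supseteq W_{b+1}\supseteq\cdots$. The *height* of an integer $x$ is the largest $j$ with $x\in W_j$.

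For $j>b$, an *interval of level $j$* is a set $J=[a\ell_j,(a+2)\ell_j)$ with $a\in\mathbb Z$. Its closure contains at most one multiple of $\ell_{j+1}$, and all other multiples are at distance at least $\ell_j\ge\rho_{j+1}$ from it. Hence
$$J\cap W_{j+1}\text{ consists of at most }2\rho_{j+1}\text{ consecutive integers.} \tag{2}$$

Let $S(J)$ be the set of integers in $J$ of height $j-1$ or $j$. Its size is at most $s_j=4q\rho_{j-1}$. By (1),
$$\varepsilon s_j\le4q^{-11}\rho_j\le\rho_j/4. \tag{3}$$
The *operation on $J$* applies Lemma 5, with $s=\min\{K,s_j\}$, to the wires $S(J)\cap[0,K)$. Levels with $\rho_{j-1}<1$ have no wires and are omitted.

A *phase* fixes the parities of $j$ and $a$ and performs all operations with these parities. Their sets of wires are disjoint. A *round* consists of the two phases with even $j$, followed by the two phases with odd $j$. A stage consists of four rounds. The network therefore has $64(8b_0+8)=O(1+\log_kK)$ layers.

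### A.3 Correctness

Let the input contain $\theta$ zeros. Imagine zeros at all negative positions and ones at all positions from $K$ on. The guarantee of Lemma 5 then holds for the whole set $S(J)$, with $s_j$ in place of $s$.

A one at a position below $\theta$ is *misplaced*, and so is a zero at a position from $\theta$ on. There are equally many of each kind. Their common number $E$ never increases.

Define $p_0=\theta$ and $p_{j+1}=(\lfloor p_j/\ell_j\rfloor-1)\ell_j$. Then
$$\ell_j\text{ divides }p_{j+1}\qquad\text{and}\qquad \ell_j\le p_j-p_{j+1}<2\ell_j. \tag{4}$$

For $i>b$, a one at a position $x<p_i$ of height $g$ has *$i$-weight* $q^{\max\{0,\,i-1-g\}}$. Let $\Phi_i$ be the total $i$-weight.

The sets $W_j$, the phases and the guarantee of Lemma 5 are invariant under the reflection $x\mapsto-1-x$ combined with complementing the keys. We may therefore define mirror potentials for the zeros, and every bound that we prove for $\Phi_i$ holds for them as well. Let $\phi$ be the supremum, over $i>b$, of the ratios $\Phi_i/\rho_i$ and their mirror counterparts.

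**Lemma 6.** *Suppose that $\phi\le1/4$ and $E\le\rho_{b+1}/4$ at the start of a round. Then the values at its end satisfy*
$$\phi'\le\phi/q+q^{-5}\qquad\text{and}\qquad E'\le(2\phi+q^{-6})\rho_{b+1}.$$

*Proof.* In each operation, identify the $t$th one from the left before the operation with the $t$th one after it. With this identification, ones never move left. The two phases with a given parity of $j$ keep a one within a pair of adjacent heights. So the heights of a one at any two moments of the round differ by at most two.

By the hypotheses and (1), the following holds throughout the round:
$$\text{for every } j\ge b,\text{ at most }\rho_j/4\text{ ones lie left of }p_j. \tag{5}$$

*Claim 1. Let $J$ be an interval of level $j$ that lies entirely left of $p_j$, and let $S(J)$ hold $Z$ ones. The operation on $J$ leaves at most $\varepsilon Z$ of them at height $j-1$.* We call these ones *strays*.

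By (5), $Z\le\rho_j/4$, and we may assume $Z>0$. The last $\rho_j$ integers of $J$ lie in $W_j$. By (1) and (2), the last $\rho_j/2$ elements of $S(J)$ therefore have height $j$. By (3), $Z+\varepsilon s_j\le\rho_j/2$, and Lemma 5 gives the claim.

*Claim 2. Let $i>b$, $\rho_i\ge1$ and $J_i=[p_{i+1},\,p_{i+1}+2\ell_i)$. After the operation on $J_i$, at most $\varepsilon s_i$ ones of $S(J_i)$ lie left of $p_i$.*

By (4), $J_i$ is an interval of level $i$ whose right end exceeds $p_i$. Both this end and $p_i$ are multiples of $\ell_{i-1}$. So $[p_i,\,p_i+\ell_{i-1})$ lies in $J_i$, and by (4) it lies left of $p_{i-1}$. Its first $\rho_{i-1}$ integers belong to $W_{i-1}$, and by (2) at least half of them belong to $S(J_i)$. If $S(J_i)$ holds $Z$ ones, then (5) and (3) give
$$Z+\varepsilon s_i\ \le\ |S(J_i)\cap[p_{i-1},\infty)|+\frac{\rho_{i-1}}4+\frac{\rho_i}4\ \le\ |S(J_i)\cap[p_i,\infty)|.$$
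The claim follows from Lemma 5 and $Z\le s_i$.

*The potentials.* Fix $i>b$. If $\rho_i<1$, then $\Phi_i$ is zero and stays zero. Otherwise consider the ones that are still left of $p_i$ at the end of the round. We put each of them in the first class below that applies, and we bound the final $i$-weight of each class. Unprimed potentials refer to the start of the round.

(a) *Ones that start left of $p_{i+1}$.* Their initial $i$-weight is at most their $(i+1)$-weight. Their final weight is therefore at most $q^2\Phi_{i+1}\le q^{-5}\rho_i/4$. All remaining ones stay in $[p_{i+1},p_i)\subseteq J_i$ throughout the round.

(b) *Ones whose height exceeds $i$ at the start of the round or after one of its four phases.* By (2) there are at most $10\rho_{i+1}$ of them. Their final height is at least $i-1$, so their final weight is at most $10q^{-7}\rho_i$.

(c) *Ones that take part in the operation on $J_i$.* By Claim 2 and (3) there are at most $4q^{-11}\rho_i$ of them. Their final height is at least $i-3$, so their final weight is at most $4q^{-9}\rho_i$.

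(d) *Ones that an operation of some level $j\le i-1$ leaves at height $j-1$.* The interval of this operation starts left of $p_i$, which is a multiple of $\ell_j$. Its right end is therefore at most $p_i+\ell_j\le p_{i-1}\le p_j$. So Claim 1 applies, and these ones are strays.

Every one entering this operation has $(i-1)$-weight at least $q^{\max\{0,\,i-2-j\}}$. A stray has final height at least $j-3$, and hence final $i$-weight at most $q^{i-j+2}$. The final $i$-weight of the strays is thus at most $\varepsilon q^4$ times the $(i-1)$-weight entering the operation. Before any phase the total $(i-1)$-weight is at most $q^2\Phi_{i-1}$. Over four phases this class contributes at most $4\varepsilon q^6\Phi_{i-1}\le q^{-6}\rho_i$.

(e) *All other ones.* Once such a one has height at least $i-1$, its height stays in $\{i-1,i\}$, because it is in neither (b) nor (d). If this held from the start, it would be in (c). So it starts at a height $g\le i-2$.

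An operation of level $j\le i-1$ in which it takes part leaves it at height $j$, and so does not lower it. Unless it has already risen, it takes part in an operation of level $g+1$ in a phase of that parity. Its final height is therefore at least $g+1$. This class contributes at most $\Phi_i/q$.

Since $q\ge16$, classes (a) to (d) together contribute at most $q^{-5}\rho_i$. This proves the bound on $\phi'$.

*The misplaced keys.* Let $J$ be an interval of level $b+1$ whose midpoint is nearest to $\theta$. It extends at least $\ell_{b+1}/2$ to each side of $\theta$. By (4), $\theta-p_{b+1}<4\ell_b\le\ell_{b+1}/2$. So a misplaced one outside $S(J)$ lies either left of $p_{b+1}$ or in $J\cap W_{b+2}$. At any moment of the round there are at most
$$X=\phi\rho_{b+1}+2\rho_{b+2}$$
such ones. The same bound holds for the misplaced zeros outside $S(J)$.

Misplaced ones and zeros are equally numerous overall, so $S(J)$ holds at most $|S(J)\cap[\theta,\infty)|+X$ ones. By Lemma 5, at most $X+2\varepsilon s_{b+1}$ of them are misplaced after the operation on $J$. Hence
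$$E'\le2X+2\varepsilon s_{b+1}\le(2\phi+4q^{-7}+8q^{-11})\rho_{b+1}\le(2\phi+q^{-6})\rho_{b+1}.\qquad ∎$$

We now show by induction that every stage starts with
$$\phi\le q^{-1}\qquad\text{and}\qquad E\le q^{-2}\rho_{b+1}. \tag{6}$$

In the first stage $\rho_{b+1}=\ell_b\ge q^3K$, while $E\le K$. Moreover $\phi=0$, because $\theta-p_i\ge\ell_b\ge K$ for all $i>b$, and likewise for the mirror points.

Suppose that a stage starts with (6). Lemma 6 then applies to each of its rounds in turn. After three rounds $\phi\le2q^{-4}$. After the fourth,
$$\phi\le q^{-3}\qquad\text{and}\qquad E\le q^{-3}\rho_{b+1}. \tag{7}$$

When $r$ decreases by one, every $\rho_j$ shrinks by a factor of at most $q$. Every height drops by at most one, because $b$ drops by at most one and, for $j>b$, the new $\rho_{j-1}$ is at least the old $\rho_j$. Each existing ratio $\Phi_i/\rho_i$ therefore grows by a factor of at most $q^2$.

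The value of $\rho_{b+1}$ for the new $b$ is at least $1/q$ times the old value, which gives the bound on $E$ in (6). If $b$ decreases, one new potential appears on each side. All its weights are 1, so it is at most $E$. Thus (6) holds for the next stage.

In the last stage $\rho_{b+1}<1$, so (7) gives $E=0$. The network sorts.

### A.4 Computing the wires

The number of a layer determines its stage, its phase and its role in Lemma 5 in $O(1)$ steps.

*Slots of an operation.* Let $s=\min\{K,s_j\}$. If $s\le k$, an operation of level $j$ gets one segment of $s$ slots. Otherwise it gets $v$ segments of $k$ slots, one for each sorter in Lemma 5. Slots that correspond to no actual wire are empty. In both cases the number of slots is a power of two, is at most $2s$, and is the same for all operations of the level.

*Slots of a level.* Write $j=b+1+i$. We claim that level $j$ needs at most $16K2^{-i}$ slots.

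If $\ell_j\le K$, at most $2K/\ell_j$ of its intervals in the phase meet $[0,K)$. They need at most $16K\rho_{j-1}/\ell_{j-1}\le16Kq^{-i}$ slots.

If $\ell_j>K$, only one interval meets $[0,K)$. For $i\le1$ it needs at most $2K$ slots. For $i\ge2$, by (1) and $\ell_b<q^4K$, it needs at most $2s_j\le8q^{5-7(i-1)}K\le16K2^{-i}$ slots. This proves the claim.

We give the levels consecutive ranges of $16K,8K,4K,\dots$ slots, and we list the operations of a level consecutively in its range. All remaining slots are empty segments of length one. This gives properties 1 and 2.

*Decoding a slot.* One $\lfloor\log\rfloor$ and $O(1)$ arithmetic operations give the level, the interval $J$, the sorter and the position within the sorter. Evaluating a permutation $\pi_t$ takes $O(d)=O(\log k)$ steps. This yields the rank of the wire in the padded set of Lemma 5.

It remains to count the elements of $S(J)\cap[0,K)$ and to select one by its rank. The set $W_{j-1}$ consists of one run of consecutive integers per period $\ell_{j-1}$. By (2), $S(J)$ is $J\cap W_{j-1}$ with at most one run of consecutive integers removed. Counting and selecting therefore take $O(1)$ arithmetic operations.

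All levels in use satisfy $j\le r/7+1$, so all numbers involved are polynomial in $kK$. This gives property 3 and completes the proof of Lemma 2. ∎
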